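\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\jx}{\langle\xi\rangle}
\newcommand{\T}{\mathcal T}
\newcommand{\Y}{\mathcal Y}
\newcommand{\K}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathcal E}
\newcommand{\LL}{\mathsf L}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lstd}{\mathcal L_{\mathrm{std}}}
\newcommand{\Lcon}{\mathcal L_{\mathrm{con}}}
\newcommand{\Lent}{\mathcal L_{\mathrm{ent}}}
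\newcommand{\step}[1]{\par\smallskip\noindent$\bullet$ \emph{#1}}
\title[Integral constraints for the Boltzmann equation]{Which integral
constraints make physics-informed neural networks for the Boltzmann equation
uniformly stable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
Physics-informed neural networks (PINNs) for kinetic equations lose accuracy
at small Knudsen number $\eps$. A common remedy is to add the local
conservation laws to the loss. For the nonlinear hard-sphere Boltzmann
equation in the regime of a smooth compressible Euler flow, we prove that
this remedy never gives error control uniform in $\eps$, and that one further
scalar constraint, the global $H$-theorem, does. With a Gaussian velocity
weight and a temperature ratio below $3/2$, we determine the largest squared
error at loss level $\ell\le1$ up to constant factors. It is
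$\min\{\ell/\eps^2,1\}$ for the standard loss, $\min\{\ell/\eps,1\}$ with the
conservation laws, and $\min\{\ell/\eps,\sqrt\ell\}$ with the entropy
constraint as well. With a polynomial weight, the failure of the conservation
laws and a uniform H\"older estimate are proved without the temperature
condition. The approximations are subject only to pointwise bounds that an
output layer can enforce.
\end{abstract}
\maketitle

\section{Introduction}
A physics-informed neural network (PINN) is trained by reducing the residual
of a partial differential equation \cite{Raissi}. Its loss is often
supplemented with integral constraints, that is, with relations obtained by
integrating the equation. Lee \cite{Lee} recently explained their benefit by
comparing stability estimates. For four scalar equations, Lee identifies a
form of error that the standard loss barely detects in some parameter regime,
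and shows that a suitable constraint measures this error and restores a
uniform bound. In all four examples the natural constraint succeeds. This
leaves open whether it does so for the equations of mathematical physics, and
what should be added if it does not.

Kinetic equations are a central case, since their standard loss degenerates
as the Knudsen number $\eps$ tends to zero. For the nonlinear BGK model, Jin,
Ma and Wu \cite{JMW} add the local conservation laws of mass, momentum and
energy to the loss, and check formally that the result is asymptotic
preserving. The rigorous estimates in the small Knudsen number regime that we
know concern linear collision operators \cite{LWX,Abdo}. For nonlinear
collisions, Abdo, Chai, Hu and Yang \cite{Abdo} treat the Boltzmann equation
near a global Maxwellian at fixed Knudsen number, with an $H^2$ penalty on the
network, and Ko, Son, Cho and Lee \cite{Ko} show that velocity weights are
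needed for the BGK model. Entropy penalties have been used for a different
purpose, namely to select admissible shocks of hyperbolic equations
\cite{DMM,Gao}.

We settle the question for the Boltzmann equation
\begin{equation}\label{eq:B}
 \eps\T f=Q(f,f),\qquad f(0)=f_0,\qquad \T:=\partial_t+\xi\cdot\nabla_x,
\end{equation}
with hard-sphere collisions, $x\in\TT^3=\R^3/\mathbb Z^3$, $\xi\in\R^3$ and
$0\le t\le T$, in the regime of a smooth Euler flow. The conservation laws are
insufficient even though no shock is present, and the entropy inequality
supplies what is missing.

A gas at rest shows the obstruction. Let $f=(2\pi)^{-3/2}e^{-|\xi|^2/2}$. For
a small $A>0$ and $k\in2\pi\mathbb N$, put
\[
 U:=At\,(0,\cos kx_1,\sin kx_1),\qquad
 s:=\tfrac Ak\,(0,-\sin kx_1,\cos kx_1).
\]
Let $g$ be the Gaussian in $\xi$ with unit mass, mean $U$ and covariance
$(1-A^2t^2/3)I+e_1\otimes s+s\otimes e_1$. Since $\partial_tU+\partial_1s=0$
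and $s\cdot U=0$, it satisfies all five local conservation laws exactly. Its
residual in \eqref{eq:B} is $O(A\eps k+A/k)$ and its initial error is
$O(A/k)$. For $k\approx\eps^{-1/2}$ the loss is therefore $O(\eps A^2)$, while
the error is of order $A$. This approximation turns heat into motion. Its
$H$-functional increases by an amount of order $A^2$, whatever the value of
$k$.

Our main results are the following.
\begin{itemize}
\item In the Gaussian setting of Section~\ref{sec:pinn}, we find the largest
squared error compatible with a loss of at most $\ell\le1$. The upper and
lower bounds match for every flow, all small $\eps$ and all $\ell$.
\begin{center}
\begin{tabular}{lll}
\toprule
Constraints & Largest squared error & \\
\midrule
none & $\min\{\ell/\eps^2,1\}$ & Theorem~\ref{thm:std}\\
conservation laws & $\min\{\ell/\eps,1\}$ & Theorem~\ref{thm:con}\\
conservation laws and entropy & $\min\{\ell/\eps,\sqrt\ell\}$ &
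Theorem~\ref{thm:ent}\\
\bottomrule
\end{tabular}
\end{center}
The density and velocity of the flow may be large, and its temperature may
vary by any factor below $3/2$. The approximation need not be close to the
solution, and no bound on its derivatives is assumed.
\item With a polynomial weight, we remove the temperature condition and allow
approximations with vacuum and polynomial tails. The conservation laws again
fail at every flow, and the entropy constraint again gives a H\"older bound
uniform in $\eps$ (Theorem~\ref{thm:poly}).
\end{itemize}

The proofs adapt several known ideas. The upper bounds use the relative
entropy method \cite{Dafermos,Yau,Golse}. That a global entropy inequality
suffices for weak--strong uniqueness is familiar from \cite{BDS}, and the
treatment of fluxes by inverting the linearized collision operator comes from
\cite{BGL}. The lower bounds use the Mikado flows of \cite{DS} and the
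exchange of pressure for kinetic energy in \cite{DLS}. Theorem~\ref{thm:poly}
also uses a decomposition of the type in \cite{Caflisch,GMM} and velocity
averaging \cite{GLPS}.

\section{Preliminaries}

\subsection{The Boltzmann equation in the fluid regime}
Let $B:=|\xi-\xi_*|$ and $\xi',\xi_*':=(\xi+\xi_*\pm B\sigma)/2$, and let
$\dd\sigma$ be the uniform probability measure on $\mathbb S^2$. Primes and
stars indicate evaluation at these velocities. We set
\begin{gather*}
 Q^+(g,h):=\iint Bg'h_*'\dd\sigma\dd\xi_*,\qquad
 \nu[g]:=\int Bg_*\dd\xi_*,\\
 Q(g,h):=Q^+(g,h)-\tfrac12\bigl(g\nu[h]+h\nu[g]\bigr).
\end{gather*}
Both $Q^+$ and $Q$ are symmetric. With
$\Delta\varphi:=\varphi'+\varphi_*'-\varphi-\varphi_*$ and
$\dd\omega:=B\dd\sigma\dd\xi_*\dd\xi$,
\begin{equation}\label{eq:weak}
 \int Q(g,h)\varphi\dd\xi=\frac12\int gh_*\Delta\varphi\dd\omega .
\end{equation}
Exchanging $(\xi,\xi_*)$ with $(\xi',\xi_*')$ preserves $\dd\omega$ and changes
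the sign of $\Delta\varphi$. The vector $m:=(1,\xi,|\xi|^2)$ satisfies
$\Delta m=0$. We write $\jx:=(1+|\xi|^2)^{1/2}$ and $\mu_s:=e^{-s|\xi|^2}$.

Fix a smooth solution $(\rho,u,\theta)$ of the monatomic compressible Euler
equations on $[0,T]\times\TT^3$ with $\rho,\theta>0$. Define
\[
 M:=\rho(2\pi\theta)^{-3/2}e^{-|\xi-u|^2/(2\theta)},\qquad S:=\T\log M .
\]
Then $S$ is a cubic polynomial in $\xi$, and the Euler equations state that
\begin{equation}\label{eq:Euler}
 \int MSm\dd\xi=0 .
\end{equation}
Throughout, $f=f^\eps\ge0$ is a continuous solution of \eqref{eq:B} with
\begin{equation}\label{eq:A}
 |f-M|\le C_0\eps\mu_{c_0}\qquad(0<\eps\le\eps_0)
\end{equation}
for some $c_0,C_0>0$. This is the usual conclusion of the Hilbert expansion
\cite{Caflisch}. For instance, it follows from \cite[Theorem~1.2]{GJJ} if
$\max\theta<2\min\theta$ and $f_0\ge0$ agrees with the expansion up to
$O(\eps^3)$ in the weighted norms used there. We decrease $\eps_0$ when
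necessary. The constants $c,C>0$ and those implicit in $O(\cdot)$ and
$\asymp$ never depend on $\eps$, on the approximation or on the loss level.

The entropy functional and the relative entropy are
\[
 H(g):=\iint(g\log g-g)\dd\xi\dd x,\qquad
 \HH(g|h):=\iint\Bigl(g\log\frac gh-g+h\Bigr)\dd\xi\dd x .
\]
Integrating \eqref{eq:B} against $m$ and against $\log f$ gives the local
conservation laws and the $H$-theorem \cite{CIP}:
\begin{equation}\label{eq:laws}
 \partial_t\int mf\dd\xi+\nabla_x\cdot\int\xi\,mf\dd\xi=0,\qquad
 H(f(t))\le H(f_0).
\end{equation}

\subsection{Physics-informed neural networks}\label{sec:pinn}
An approximation is a continuous function $g(t,x,\xi)$ for which $\T g$ is
continuous. We consider two choices of an admissible class $\mathcal A$ and a
velocity weight $w$.

\smallskip\noindent\emph{Polynomial setting.} Only \eqref{eq:A} is assumed, and
\[
 \mathcal A:=\{0\le g\le K\jx^{-12}\},\qquad w:=\jx^5 .
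\]

\noindent\emph{Gaussian setting.} We assume $\max\theta<\frac32\min\theta$, fix
$a,b$ with
\[
 0<a<\frac1{2\max\theta},\qquad b>\frac1{2\min\theta},\qquad 2b<3a,
\]
and assume that $|f_0-M(0)|\le C_0\eps\mu_a$ and $f_0\ge M(0)/2$. Such data
are obtained by cutting off the correction terms of the Hilbert expansion at
large velocities. Here
\[
 \mathcal A:=\{K^{-1}\mu_b\le g\le K\mu_a\},\qquad w:=\mu_b^{-1/2}.
\]

In both settings $K$ is any sufficiently large constant independent of $\eps$.
Bounds $g_-\le g\le g_+$ hold automatically for
$g=g_-+(g_+-g_-)(1+\tanh\mathcal N)/2$, where $\mathcal N$ is any smooth
network periodic in $x$. The residual and the defects in \eqref{eq:laws} are
\[
 r:=\eps\T g-Q(g,g),\qquad D:=\int m\,\T g\dd\xi,\qquad
 D_H(t):=\bigl(H(g(t))-H(f_0)\bigr)_+ .
\]
Let $\norm\cdot$ denote the norm of $L^2(\TT^3\times\R^3)$, or of $L^2(\TT^3)$
for functions of $x$ alone. The three losses and the error are
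\begin{gather*}
 \Lstd:=\int_0^T\norm{wr}^2\dd t+\norm{w(g(0)-f_0)}^2,\qquad
 \Lcon:=\Lstd+\int_0^T\norm D^2\dd t,\\
 \Lent:=\Lcon+\int_0^TD_H^2\dd t,\qquad
 E^2:=\int_0^T\norm{g-f}^2\dd t .
\end{gather*}
Each loss uses only the equation and $f_0$, and vanishes at $g=f$. We consider
only approximations with $\Lstd<\infty$. For these $D$ is well defined, and
\begin{equation}\label{eq:rm}
 \int rm\dd\xi=\eps D .
\end{equation}

\subsection{Stability theory}
We compare the losses through the largest squared error at a given level,
\[
 \E_j(\ell):=\sup\{E^2:\ g\in\mathcal A,\ \mathcal L_j(g)\le\ell\},\qquad
 j\in\{\mathrm{std},\mathrm{con},\mathrm{ent}\},\quad0<\ell\le1 .
\]
Note that $E\le C$ on $\mathcal A$. Relative entropy will be converted into
error by
\begin{equation}\label{eq:Hell}
 (\sqrt y-\sqrt z)^2\le y\log(y/z)-y+z\le(y-z)^2/z .
\end{equation}
We shall also use
\begin{equation}\label{eq:HM}
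 H(M(t))=H(M(0))=H(f_0)+O(\eps).
\end{equation}
The first equality follows from \eqref{eq:Euler}, since $\log M$ is a
combination of the components of $m$. The second follows from \eqref{eq:A} and
the inequality $|\int_z^y\log s\dd s|\le C|y-z|(1+|\log z|)$ for bounded
$y\ge0$ and $z>0$.

Let $\nu:=\nu[M]\asymp\jx$ and $\K h:=2Q^+(M,h)-M\nu[h]$, so that
$2Q(M,h)=\K h-\nu h$. Put
\[
 \LL\varphi:=-\iint BM_*\Delta\varphi\dd\sigma\dd\xi_*=-2M^{-1}Q(M,M\varphi).
\]
We use two classical facts \cite[Chapter~7]{CIP}. They hold for any Maxwellian
$M$, uniformly when its parameters range over a compact set. First,
\begin{equation}\label{eq:gap}
 \int M\varphi\LL\varphi\dd\xi=\frac14\int MM_*(\Delta\varphi)^2\dd\omega
 \ge c\int\jx M(\varphi-\Pi\varphi)^2\dd\xi,
\end{equation}
where $\Pi$ is the orthogonal projection in $L^2(M\dd\xi)$ onto the span of
$m$. Second,
\begin{equation}\label{eq:Grad}
 M^{-1/2}\K M^{1/2}\ \text{ is bounded from }L^2(\R^3)\text{ to }
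 L^2\cap L^\infty .
\end{equation}
The next three lemmas are proved in Appendix~\ref{app}. For functions of
$\xi$, we write $|h|_k:=\norm{\jx^kh}_{L^2(\R^3)}$ and
$n(h):=\int\jx|h|\dd\xi$.

\begin{lemma}\label{lem:tails}
In the Gaussian setting, $|f-M|\le C\eps\mu_a$ and $f\ge c\mu_b$.
\end{lemma}

\begin{lemma}\label{lem:corr}
There is $\varphi(t,x,\xi)$ with $\LL\varphi=S$ and
$|\varphi|+|\nabla_{t,x}\varphi|\le C\jx^3$.
\end{lemma}

\begin{lemma}\label{lem:gain}
We have
\begin{equation}\label{eq:bil}
 |Q^+(g,h)|_{9/2}+|g\nu[h]|_{9/2}
 \le C\bigl(n(g)|h|_{11/2}+n(h)|g|_{11/2}\bigr).
\end{equation}
Moreover, there is $R$ such that, for all $(t,x)$,
\begin{equation}\label{eq:tailK}
 |\one_{|\xi|>R}\,\nu^{-1/2}\K h|_5\le\tfrac9{10}|\nu^{1/2}h|_5 .
\end{equation}
\end{lemma}

\section{Error estimates with and without integral constraints}

\subsection{The standard loss}
A direct Gronwall argument for $g-f$ produces the factor $e^{CT/\eps}$. The
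following estimate avoids it, and shows that the five moments of the residual
matter more than the rest of it.

\begin{proposition}\label{prop:rel}
In the Gaussian setting, every $g\in\mathcal A$ satisfies
\begin{equation}\label{eq:rel}
 \sup_{t\le T}\norm{g-f}^2\le C\Bigl(\norm{w(g(0)-f_0)}^2
 +\int_0^T\bigl(\eps^{-1}\norm{wr}^2+\norm D^2\bigr)\dd t\Bigr).
\end{equation}
\end{proposition}
\begin{proof}
Let $G:=g/f$, $\psi:=\log G$ and $d^2(t,x):=\int(\sqrt g-\sqrt f)^2\dd\xi$.
By Lemma~\ref{lem:tails}, $G$ and $1/G$ are at most $C\mu_a/\mu_b$. Since
$b<2a$, all integrals below converge. The chain rule and \eqref{eq:weak} give
\begin{equation}\label{eq:dH}
 \eps\frac{d}{dt}\HH(g|f)=\int_{\TT^3}\Bigl[
 \frac12\int(gg_*\Delta\psi-ff_*\Delta G)\dd\omega+\int r\psi\dd\xi\Bigr]\dd x .
\end{equation}
Using $gg_*e^{\Delta\psi}=ff_*G'G_*'$, we have the identity
\begin{multline}\label{eq:alg}
 gg_*\Delta\psi-ff_*\Delta G=-gg_*\bigl(e^{\Delta\psi}-1-\Delta\psi\bigr)\\
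 +ff_*\bigl[(G'-1)(G_*'-1)-(G-1)(G_*-1)\bigr].
\end{multline}

\step{On the first term of \eqref{eq:alg}.}
We bound $gg_*$ from below by $K^{-2}\mu_b\mu_{b*}$, which is invariant under
the exchange of velocities. Symmetrizing, and then applying
$\cosh y-1\ge y^2/2$ and \eqref{eq:gap} for the Maxwellian $\mu_b$, we obtain
\[
 \int gg_*(e^{\Delta\psi}-1-\Delta\psi)\dd\omega
 \ge K^{-2}\!\int\mu_b\mu_{b*}(\cosh\Delta\psi-1)\dd\omega
 \ge c\int\mu_b(\psi-\Pi\psi)^2\dd\xi .
\]
In this proof $\Pi$ is the projection associated with $\mu_b$.

\step{On the second term of \eqref{eq:alg}.}
Its integral is $\int(f'f_*'-ff_*)(G-1)(G_*-1)\dd\omega$. Since
$M'M_*'=MM_*$, Lemma~\ref{lem:tails} gives
$|f'f_*'-ff_*|\le C\eps\mu_a\mu_{a*}$. Also
$|G-1|\le C|\sqrt g-\sqrt f|\,\mu_a^{1/2}/\mu_b$. The integral is thus at most
\[
 C\eps\Bigl(\int\jx\mu_a|G-1|\dd\xi\Bigr)^2
 \le C\eps d^2\int\jx^2\mu_{3a-2b}\dd\xi\le C\eps d^2 .
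\]

\step{On the residual.}
Write $\Pi\psi=\alpha\cdot m$. Since $f,g\ge c\mu_b$, we have
$\mu_b\psi^2\le C(\sqrt g-\sqrt f)^2$, and hence $|\alpha|\le Cd$. By
\eqref{eq:rm},
\[
 \int r\psi\dd\xi\le\Bigl(\int w^2r^2\dd\xi\Bigr)^{1/2}
 \Bigl(\int\mu_b(\psi-\Pi\psi)^2\dd\xi\Bigr)^{1/2}+C\eps|D|d .
\]
We insert the three bounds into \eqref{eq:dH}. Young's inequality and
\eqref{eq:Hell} give
\[
 \frac d{dt}\HH(g|f)\le C\bigl(\HH(g|f)+\eps^{-1}\norm{wr}^2+\norm D^2\bigr).
\]
By \eqref{eq:Hell}, $c\norm{g-f}^2\le\HH(g|f)\le C\norm{w(g-f)}^2$. Gronwall's
inequality completes the proof.
\end{proof}

\begin{theorem}[Standard loss estimate]\label{thm:std}
In the Gaussian setting, $E^2\le C\eps^{-2}\Lstd$ for every $g\in\mathcal A$,
and
\[
 \E_{\mathrm{std}}(\ell)\asymp\min\{\ell/\eps^2,1\}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:rm}, $\norm D\le C\eps^{-1}\norm{wr}$, so the upper bound follows
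from \eqref{eq:rel}. For the lower bound take $g:=(1+At)f$ with $0<A\le1$. Its
initial value is exact, $E\ge cA$, and
\[
 r=\eps Af-At(1+At)Q(f,f)=O(\eps A\jx\mu_a)
\]
by Lemma~\ref{lem:tails}. Hence $\Lstd\le C\eps^2A^2$, and we choose
$A^2=c\min\{\ell/\eps^2,1\}$.
\end{proof}

\subsection{The conservation constraints}
The preceding example creates mass, which $D$ detects. We now show that the
conservation laws recover exactly one of the two powers of $\eps$. The
construction replaces part of the heat of the given flow by isotropic motion
on the scale $\sqrt\eps$. In a monatomic gas this changes none of the averaged
densities or fluxes.

\begin{proposition}\label{prop:osc}
In either setting, there is $A_0>0$ such that for all $0<\eps\le\eps_0$ and
$0<A\le A_0$, some $g_A\in\mathcal A$ satisfies
\begin{equation}\label{eq:osc}
 E\ge cA,\qquad\Lcon\le C\eps A^2,\qquad\Lent\le C(\eps A^2+A^4).
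\end{equation}
\end{proposition}
\begin{proof}
In the polynomial setting, let $a$ be any positive number less than $c_0$ and
$1/(2\max\theta)$. In both settings we then have $|f-M|\le C\eps\mu_a$ and
$w\jx\mu_a\in L^2$. We first treat $\sqrt\eps\le A\le A_0$, and put
$N:=\lceil\eps^{-1/2}\rceil$.

\step{On the fast variable.}
Let $\Phi$ solve $(\partial_t+u\cdot\nabla_x)\Phi=0$ with $\Phi(0,x)=x$, and
let $J:=(\partial_j\Phi_i)_{ij}$. For a function $F$ that also depends on
$y\in\TT^3$, write $F^N:=F|_{y=N\Phi(t,x)}$, and let $\overline F$ be its mean
in $y$. Then
\begin{equation}\label{eq:two}
 \T(F^N)=(\T F+N\Y F)^N,\qquad\Y:=\bigl(J(\xi-u)\bigr)\cdot\nabla_y .
\end{equation}
Changing variables to $\Phi$ and dividing the torus into cubes of side $1/N$
gives
\begin{equation}\label{eq:avg}
 \int F^N\dd x=\int\overline F\dd x+O(N^{-1}\norm F_{C^1}).
\end{equation}

\step{On the leading term.}
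Let $k$ range over the six vectors $e_i\pm e_j$ with $i<j$. The matrices
$k\otimes k$ form a basis of the symmetric matrices, and
$I=\frac14\sum k\otimes k$. On a short interval $[0,t_0]$ we therefore have
$JJ^{\mathsf T}=\sum\gamma_k^2\,k\otimes k$ with smooth $\gamma_k(t,x)>0$.
Choose $W_k\in C^\infty(\TT^3)$ with disjoint supports such that
\[
 k\cdot\nabla W_k=0,\qquad\overline{W_k}=\overline{W_k^3}=0,\qquad
 \overline{W_k^2}=1 .
\]
It suffices to take thin tubes around six disjoint closed lines with these
directions, and profiles that are odd about the axes. Fix a nonzero
$\zeta\in C_c^\infty(0,t_0)$ and define
\[
 V:=A\zeta(t)J^{-1}\sum_k\gamma_kW_k(y)k,\qquad
 \tilde\theta:=\theta-A^2\zeta^2 .
\]
Then $\overline V=0$, $\overline{V\otimes V}=A^2\zeta^2I$ and
$\overline{|V|^2V}=0$.

Let $Z(t,x,y,\xi)$ be the Maxwellian with parameters $(\rho,U,\tilde\theta)$,
where $U:=u+V$. Its moments against $1$, $\xi$, $\xi\otimes\xi$ and
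$|\xi|^2\xi$ are
\[
 \rho,\qquad\rho U,\qquad\rho(U\otimes U+\tilde\theta I),\qquad
 \rho(|U|^2+5\tilde\theta)U .
\]
Since $\overline{|U|^2U}=(|u|^2+5A^2\zeta^2)u$, their means in $y$ are the
corresponding moments of $M$. By \eqref{eq:Euler}, the function
\[
 F:=\int m\,\T Z\dd\xi=\int m\,\T(Z-M)\dd\xi
\]
satisfies $\overline F=0$. It is $O(A)$ together with all its derivatives.

The moments of $Z$ with $\xi-u$ in place of $\xi$ are given by the same
formulas with $V$ in place of $U$. As the supports of the $W_k$ are disjoint,
each vector $J\int(\xi-u)m_iZ\dd\xi$ is the sum of a vector independent of $y$
and of terms $P(W_k)k$, where $P$ is a polynomial with coefficients depending
on $(t,x)$. These are divergence free in $y$. Hence
\begin{equation}\label{eq:fast}
 \int m\,\Y Z\dd\xi=0 .
\end{equation}

\step{On the corrector.}
Fix a nonzero $\chi\in C_c^\infty(\R^3)$ with $\chi\ge0$. We seek
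$Z_1:=\chi(\xi)\Y(m\cdot q)$, with $q(t,x,y)\in\R^5$, such that
\begin{equation}\label{eq:cell}
 \int m\,\Y Z_1\dd\xi=-F .
\end{equation}
This is a system in $y$ with constant coefficients. Its symbol at
$j\in\mathbb Z^3$ is
\[
 -4\pi^2\int\chi\,\bigl(j\cdot J(\xi-u)\bigr)^2m\otimes m\dd\xi\le-c|j|^2I,
\]
where the inequality follows by compactness, since a nonzero polynomial cannot
vanish on an open set. As $\overline F=0$, Fourier series give a unique smooth
solution with $\overline q=0$. It is $O(A)$ with all its derivatives and
vanishes near $t=0$. We define
\[
 g_A:=(Z+N^{-1}Z_1)^N .
\]
If $A_0$ is small, then $Z\le C\mu_a$, and in the Gaussian setting also
$Z\ge c\mu_b$. The corrector is small and compactly supported in $\xi$, so
$g_A\in\mathcal A$.

\step{On the losses and the error.}
By \eqref{eq:two}, \eqref{eq:fast} and \eqref{eq:cell},
$D=N^{-1}(\int m\,\T Z_1\dd\xi)^N=O(A/N)$. Since $Q(Z,Z)=0$,
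\[
 |r|\le C\bigl(\eps(1+NA)+A/N\bigr)\jx\mu_a\le C\sqrt\eps A\jx\mu_a .
\]
Also $g_A(0)=M(0)$, so the initial penalty is $O(\eps^2)$. Thus
$\Lcon\le C\eps A^2$.

The entropy of a Maxwellian does not depend on its mean velocity. Therefore
$H(g_A)=H(M)+O(A^2+A/N)$, and \eqref{eq:HM} gives $D_H\le CA^2$. On compact
sets, the parameters of a Maxwellian are Lipschitz functions of the Maxwellian
in $L^2(\R^3)$, so $|Z-M|_0\ge c|V|$. Applying \eqref{eq:avg} to $|V|^2$ gives
$E\ge cA-C(A/N+\eps)$. This proves \eqref{eq:osc} for small $\eps_0$.

\step{On the range $A<\sqrt\eps$.}
Let $s:=A/\sqrt\eps$, $h:=g_{\sqrt\eps}-f$ and $g_A:=f+sh\in\mathcal A$. Then
$|h|\le C\sqrt\eps\mu_a$, and
\[
 r(g_A)=s\,r(g_{\sqrt\eps})+s(1-s)Q(h,h)=O(s\eps\jx\mu_a).
\]
The error, the initial error and $D$ are those of $g_{\sqrt\eps}$ multiplied
by $s$. Convexity of $H$ and \eqref{eq:laws} give $D_H\le Cs\eps$. Hence
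$E\ge cA$ and $\Lent\le Cs^2\eps^2=C\eps A^2$.
\end{proof}

\begin{theorem}[Estimate with the conservation constraints]\label{thm:con}
In the Gaussian setting, $E^2\le C\eps^{-1}\Lcon$ for every $g\in\mathcal A$,
and
\[
 \E_{\mathrm{con}}(\ell)\asymp\min\{\ell/\eps,1\}.
\]
The lower bound also holds in the polynomial setting. In particular, for every
flow there are approximations with $\Lcon\le C\eps$ and $E\ge c$.
\end{theorem}
\begin{proof}
Use \eqref{eq:rel}, and \eqref{eq:osc} with $A^2=c\min\{\ell/\eps,1\}$.
\end{proof}

\begin{remark}[The BGK model]
The example in the introduction is within $O(A/k)$ of the Maxwellian with the
same mass, momentum and energy. Its BGK residual therefore obeys the same
bound, and the three-dimensional version of the BGK loss in \cite{JMW} is not
uniformly stable. This is compatible with the formal verification in
\cite{JMW}, where the network is held fixed as $\eps\to0$.
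\end{remark}

\subsection{The entropy constraint}
When the loss is larger than $\eps$, the residual is too large to control the
entropy balance \eqref{eq:dH}. We then compare $g$ with $M$ and take the
entropy from the constraint. The residual is tested only against a fixed
function.

\begin{proposition}\label{prop:fluid}
In either setting, $E^2\le C(\Lent^{1/2}+\eps)$ for every $g\in\mathcal A$.
\end{proposition}
\begin{proof}
We use only $0\le g\le C\jx^{-12}$ and $w\ge c\jx^5$. Let
$\delta:=\Lent^{1/2}$ and $h:=g-M$, and write $\log M=\beta(t,x)\cdot m$. By
\eqref{eq:HM},
\begin{equation}\label{eq:split}
 \HH(g|M)=H(g)-H(M)-I(t)\le D_H(t)+C\eps+|I(t)|,
\end{equation}
where $I(t):=\iint h\log M\dd\xi\dd x$. We have $|I(0)|\le C(\delta+\eps)$,
and \eqref{eq:Euler} gives
\[
 I'(t)=\int\beta\cdot D\dd x+\iint hS\dd\xi\dd x .
\]
Take $\varphi$ from Lemma~\ref{lem:corr}. By \eqref{eq:weak} and
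$Q(g,g)=2Q(M,h)+Q(h,h)$,
\[
 \int hS\dd\xi=-2\int Q(M,h)\varphi\dd\xi
 =\int\bigl(r-\eps\T g+Q(h,h)\bigr)\varphi\dd\xi .
\]
After integration in time and space, the terms containing $D$ and $r$ are
$O(\delta)$, because $\jx^3/w\in L^2$. The term containing $\eps\T g$ is
$O(\eps)$, by integration by parts and $|\T\varphi|\le C\jx^4$. Finally,
\eqref{eq:weak} and the Cauchy--Schwarz inequality give
\[
 \Bigl|\int Q(h,h)\varphi\dd\xi\Bigr|\le C\Bigl(\int\jx^4|h|\dd\xi\Bigr)^2
 \le C\int(\sqrt g-\sqrt M)^2\dd\xi\int\jx^8(g+M)\dd\xi,
\]
and the last factor is bounded. With \eqref{eq:Hell} and \eqref{eq:split}, we
obtain
\[
 \HH(g|M)(t)\le D_H(t)+C(\delta+\eps)+C\int_0^t\HH(g|M)\dd s .
\]
Gronwall's inequality yields $\int_0^T\HH(g|M)\dd t\le C(\delta+\eps)$. The
result follows from \eqref{eq:Hell} and \eqref{eq:A}.
\end{proof}

\begin{theorem}[Uniform estimate with the entropy constraint]\label{thm:ent}
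In the Gaussian setting, every $g\in\mathcal A$ satisfies
\begin{equation}\label{eq:main}
 E^2\le C\min\{\eps^{-1}\Lent,\ \Lent^{1/2}\}.
\end{equation}
This is sharp at every loss level:
$\E_{\mathrm{ent}}(\ell)\asymp\min\{\ell/\eps,\sqrt\ell\}$.
\end{theorem}
\begin{proof}
If $\Lent\le\eps^2$, the minimum is $\eps^{-1}\Lent$, and
Theorem~\ref{thm:con} applies. Otherwise the minimum is $\Lent^{1/2}\ge\eps$,
and Proposition~\ref{prop:fluid} applies. For the lower bound, take
$A^2=c\min\{\ell/\eps,\sqrt\ell\}$ in \eqref{eq:osc}.
\end{proof}

To guarantee a fixed small error, the three losses must therefore be reduced
to levels of order $\eps^2$, $\eps$ and $1$, respectively. The bound
\eqref{eq:main} has the same form as the bound for the stationary Burgers
equation in \cite{Lee}.

\begin{remark}[The gain is not a rescaling]
In the Gaussian setting, with $h:=g-f$,
\[
 \Lent\le C\norm{wh(0)}^2
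 +C\int_0^T\bigl(\norm{w\T h}^2+\norm{w\jx h}^2\bigr)\dd t .
\]
Indeed, $r=\eps\T h-Q(g+f,h)$, $D=\int m\,\T h\dd\xi$ and
$D_H\le\iint|h\log g|$. The gain term is estimated by $w\le w'w_*'$ and
\eqref{eq:young} below with $k=1/2$. Thus a network that approximates $f$ and
$\T f$ well has a small loss, uniformly in $\eps$.
\end{remark}

\subsection{Polynomial weights and general temperatures}
In the polynomial setting $\log(g/f)$ is not controlled, so the proof of
Proposition~\ref{prop:rel} is unavailable. We replace it by an estimate that
holds below a polynomially small loss level.

\begin{theorem}[Uniform estimate with a polynomial weight]\label{thm:poly}
In the polynomial setting, every $g\in\mathcal A$ satisfies
\begin{equation}\label{eq:local}
 E^2\le C\eps^{-2}\Lstd\qquad\text{if }\Lstd\le c\eps^{12},
\end{equation}
and, without any condition on the loss,
\begin{equation}\label{eq:poly}
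 E^2\le C\min\{\Lent^{1/2}+\eps,\ \Lent^{1/12}\}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\delta>0$ satisfy $\Lstd\le\delta^2$. Put $h:=g-f$,
$\norm h_k:=\norm{\jx^kh}$ and $X(t)^2:=\int_0^t\norm h_{11/2}^2\dd s$. Then
\[
 \eps\T h=2Q(M,h)+2Q(f-M,h)+\Sigma,\qquad\Sigma:=r+Q(h,h).
\]

\step{On the linear terms.}
Take $R$ from Lemma~\ref{lem:gain} and $\Lambda:=\eps^{-1/4}$. Define $z$ by
$z(0)=0$ and
\begin{equation}\label{eq:z}
 \eps\T z=-\sqrt M\,\LL(z/\sqrt M)-\tfrac\eps2\one_{|\xi|\le\Lambda}Sz
 +M^{-1/2}\one_{|\xi|\le R}\K h_1,
\end{equation}
where $h_1:=h-\sqrt Mz$. By \eqref{eq:Grad} and \eqref{eq:bil}, this equation
expresses $\eps\T z+\nu z$ as a bounded linear operator on $L^2$ applied to
$z$, plus an $L^2$ source. Duhamel's formula therefore gives a unique
solution. Since $\T\sqrt M=\frac12S\sqrt M$,
\begin{equation}\label{eq:h1}
 \eps\T h_1=-\nu h_1+\one_{|\xi|>R}\K h_1+2Q(f-M,h)
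 -\tfrac\eps2\one_{|\xi|>\Lambda}S\sqrt Mz+\Sigma .
\end{equation}

We multiply \eqref{eq:z} by $z$. With $z^\perp:=z-\sqrt M\,\Pi(z/\sqrt M)$,
\[
 \iint_{|\xi|\le\Lambda}|S|z^2\dd\xi\dd x
 \le C\norm z^2+C\Lambda^3\norm{z^\perp}^2 .
\]
As $\eps\Lambda^3$ is small, \eqref{eq:gap} absorbs the last term, and
\[
 \frac d{dt}\norm z^2\le C\norm z^2+C\eps^{-2}\norm{h_1}_{11/2}^2 .
\]
Next we multiply \eqref{eq:h1} by $\jx^{10}h_1$. By \eqref{eq:A} and
\eqref{eq:bil}, the third and fourth terms on its right have
$\norm\cdot_{9/2}$ norm at most $C\eps(\norm{h_1}_{11/2}+\norm z)$. Using
\eqref{eq:tailK}, we find
\[
 \eps\frac d{dt}\norm{h_1}_5^2+c\norm{h_1}_{11/2}^2
 \le C\eps^2\norm z^2+C\norm\Sigma_{9/2}^2 .
\]
We integrate this inequality, insert it into the one for $z$, and apply
Gronwall's inequality. The result is
\begin{equation}\label{eq:lin}
 X(t)^2\le C\eps^{-2}\Bigl(\delta^2+\int_0^t\norm{Q(h,h)}_{9/2}^2\dd s\Bigr).
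\end{equation}

\step{On the quadratic term.}
The error need not be small pointwise. However, $|h|\le C\jx^{-12}$ implies
$|h|_{11/2}^2\le Cn(h)\le C$, so \eqref{eq:bil} gives
\begin{equation}\label{eq:n83}
 |Q(h,h)|_{9/2}^2\le Cn(h)^3\le Cn(h)^{8/3}.
\end{equation}
Let $U:=\jx^{9/2}|h|$ on $[0,t]$. Extend it by solving $\eps\T U=U$ for
negative times and $\eps\T U=-U$ after time $t$. Since
$\eps\T h=r+Q(g+f,h)$, the function $F:=U+\eps\T U$ has norm at most
$C(X(t)+\delta)$ in $L^2(\R\times\TT^3\times\R^3)$. The average
$\tilde n:=\int\jx^{-7/2}U\dd\xi$ equals $n(h)$ on $[0,t]$. Its Fourier
transform in $(t,x)$ satisfies
\[
 |\widehat{\tilde n}(\tau,k)|^2
 \le|\widehat F|_0^2\int\frac{\jx^{-7}\dd\xi}{1+\eps^2(\tau+k\cdot\xi)^2}
 \le\frac{C|\widehat F|_0^2}{1+\eps(|\tau|+|k|)} .
\]
To check the last inequality, integrate over the planes orthogonal to $k$.
This leaves the weight $C\langle s\rangle^{-5}$ in $s=\xi\cdot k/|k|$. For
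$|\tau|\le2|k|$, use that this weight is bounded and integrable. For
$|\tau|>2|k|$, split at $|k||s|=|\tau|/2$ and use
$\langle s\rangle^{-5}\le2|k|/|\tau|$ in the outer region. The case $k=0$ is
immediate.

Hence $\norm{\tilde n}_{H^{1/2}}\le C\eps^{-1/2}(X(t)+\delta)$. The embedding
$H^{1/2}(\R\times\TT^3)\subset L^{8/3}$, together with \eqref{eq:lin} and
\eqref{eq:n83}, shows that $Y:=X+\delta$ obeys
\[
 Y(t)\le C_1\eps^{-1}\delta+C_1\eps^{-5/3}Y(t)^{4/3},\qquad Y(0)=\delta,
\]
with $C_1\ge1$. If $\delta\le c_1\eps^6$ with $c_1$ small, then
$Y\le3C_1\delta/\eps$ implies $Y\le2C_1\delta/\eps$. By continuity the latter
bound holds up to time $T$. This proves \eqref{eq:local}.

\step{On the estimate \eqref{eq:poly}.}
The first bound is Proposition~\ref{prop:fluid}. For the second we may assume
$\Lent\le1$. If $\Lent\le c\eps^{12}$, then \eqref{eq:local} gives
$E^2\le C\Lent^{5/6}$. Otherwise $\eps\le C\Lent^{1/12}$, and the second bound
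follows from the first.
\end{proof}

\subsection{Common mechanism}
At small $\eps$, the standard loss asks little more than that $g$ be a local
Maxwellian. The conservation laws act like the constraints in \cite{Lee}: they
measure the slowly varying errors that this leaves undetected. They cannot be
omitted. For example, the Maxwellian with parameters $(\rho,u,\theta+At)$ has
$\Lstd+\int_0^TD_H^2\dd t=O(\eps^2)$ for small fixed $A>0$.

The remaining errors oscillate. By \eqref{eq:avg}, the conserved densities and
the fluxes of $g_{A_0}$ converge weakly to those of $M$ as $\eps\to0$. No
fixed finite family of linear integral constraints on these quantities can
therefore restore uniform control, even if the exact target values are
supplied. The entropy constraint works through convexity. In \eqref{eq:split},
the equation controls the linear functional $I$, and a single inequality at
each time then controls the whole relative entropy, at all frequencies. The
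entropy excess is quadratic in the amplitude of the error, which accounts for
the square root in \eqref{eq:main}.

\section{Conclusion}
For the hard-sphere Boltzmann equation in the regime of a smooth Euler flow,
the conservation laws improve the stability constant from $\eps^{-2}$ to
$\eps^{-1}$ and no further. Adding the global $H$-theorem gives an error bound
independent of $\eps$. This constraint needs one number computed from the
initial data, and no derivative of the network or further collision integral.

The rates are sharp in the Gaussian setting. We do not claim that the exponent
$1/12$ in the polynomial setting is optimal. By Proposition~\ref{prop:osc},
the best exponent is at most $1/2$. As in \cite{Lee}, the losses are exact
integrals and the lower bounds range over an admissible class of functions. We
have not studied quadrature errors, flows with shocks, or whether a particular
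optimizer produces the oscillating errors constructed here.

\appendix
\section{Estimates for the collision operator}\label{app}
We repeatedly use the following observation. If $\xi=|\xi|e$ with $e$ fixed
and $|\xi|\to\infty$, then $|\xi'|/|\xi|\to|e+\sigma|/2$ and
$|\xi_*'|/|\xi|\to|e-\sigma|/2$. Each limit has the law $2s\dd s$ on $(0,1)$.
The barrier arguments in the first proof are in the spirit of \cite{GPV,PW}.

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
By \eqref{eq:A}, $\nu_0\jx\le\nu[f]\le C_1\nu[\mu_b]$ for small $\eps$, with
fixed $\nu_0,C_1>0$.

\step{On the upper bound.}
The difference $d:=f-M$ solves
\[
 \eps\T d+\nu[f]d=2Q^+(M,d)+Q^+(d,d)-M\nu[d]-\eps MS,
\]
and the last two terms are $O(\eps\mu_a)$. Fix $0<s<\min\{a,c_0\}$ and put
$W:=\mu_a+\kappa\mu_s$ with $0<\kappa\le1$. Since
$Q^+(\mu_p,\mu_p)=\mu_p\nu[\mu_p]$ for all $p>0$, we have
$Q^+(W,W)\le C\jx W$. Choose $a'>a$ with $M\le C\mu_{a'}$. For $p\in\{a,s\}$,
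dominated convergence gives
\[
 Q^+(M,\mu_p)\le C\mu_p\iint B\mu_{p*}\,\mu_{a'-p}(\xi')\dd\sigma\dd\xi_*
 =o(\jx\mu_p)\qquad(|\xi|\to\infty).
\]
Thus $2Q^+(M,W)\le\frac12\nu_0\jx W$ for $|\xi|\ge R_2$, with $R_2$
independent of $\kappa$.

Let $\Gamma>C_0e^{aR_2^2}$. The inequality $|d|<\Gamma\eps W$ holds at $t=0$.
By \eqref{eq:A}, it holds at all times for $|\xi|\le R_2$ and for all
sufficiently large $|\xi|$. If it fails, there is therefore a first time
$t>0$ and a point with $|\xi|>R_2$ at which equality holds. There
\[
 0\le\eps\T|d|\le\Gamma\eps\jx W
 \bigl(-\tfrac12\nu_0+C\Gamma\eps+C/\Gamma\bigr).
\]
This is impossible if $\Gamma$ is large and then $\eps_0$ is small, both
independently of $\kappa$. We let $\kappa\to0$.

\step{On the lower bound.}
Put $\lambda:=2C_1$, and choose $R_0$ with $M\ge2\lambda\mu_b$ for
$|\xi|\ge R_0$. By dominated convergence, there is $R_1>R_0$ such that
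\[
 \iint B\mu_{b*}\one_{\{|\xi'|,|\xi_*'|\in[R_0,|\xi|-1]\}}\dd\sigma\dd\xi_*
 \ge\tfrac12\nu[\mu_b]\qquad(|\xi|\ge R_1).
\]
For small $\eps$, \eqref{eq:A} gives $f\ge M/2$ on $|\xi|\le R_1$. Suppose that
$f\ge\lambda\mu_b$ on $R_0\le|\xi|\le R'$ for some $R'\ge R_1$. For
$R'\le|\xi|\le R'+1$ we then have
\[
 Q^+(f,f)\ge\tfrac12\lambda^2\mu_b\nu[\mu_b]\ge\lambda\mu_b\nu[f],
\]
so $\eps\T(f-\lambda\mu_b)\ge-\nu[f](f-\lambda\mu_b)$. Since
$f_0\ge M(0)/2\ge\lambda\mu_b$ there, the bound extends to $|\xi|\le R'+1$.
Induction from $R'=R_1$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
We first show that every $\varphi\in L^2(\jx M\dd\xi)$ satisfies
\begin{equation}\label{eq:apriori}
 \sup\jx^{-3}|\varphi|\le C\Bigl(\sup\jx^{-4}|\LL\varphi|
 +\Bigl|\int M\varphi m\dd\xi\Bigr|\Bigr).
\end{equation}
By an affine change of variables we may take $(\rho,u,\theta)=(1,0,1)$. We
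normalize the bracket to one. By \eqref{eq:gap}, $\int M\varphi^2\le C$. Also
\[
 \nu\varphi=\LL\varphi+2P\varphi-\nu[M\varphi],\qquad
 P\varphi:=\iint BM_*\varphi'\dd\sigma\dd\xi_* ,
\]
so \eqref{eq:Grad} gives $|\varphi|\le Ce^{|\xi|^2/4}$. As $|\xi|\to\infty$,
dominated convergence gives
\[
 \frac{2P(\jx^3)}{\nu\jx^3}\to2\int_0^1s^3\,2s\dd s=\frac45,\qquad
 \frac{P(e^{|\xi|^2/3})}{\nu e^{|\xi|^2/3}}\to0 ,
\]
where the second limit uses $|\xi'|^2=|\xi|^2+|\xi_*|^2-|\xi_*'|^2$. For
$W:=\jx^3+\kappa e^{|\xi|^2/3}$, we thus have $2PW\le\frac9{10}\nu W$ outside a
ball independent of $\kappa>0$. Inside this ball $|\varphi|\le C$. The finite
number $\Gamma:=\sup|\varphi|/W$ therefore satisfies
$\Gamma\le C+\frac9{10}\Gamma$. Letting $\kappa\to0$ proves
\eqref{eq:apriori}.

By \eqref{eq:Euler}, \eqref{eq:gap} and the Lax--Milgram theorem, at each
$(t,x)$ there is a unique $\varphi$ with $\LL\varphi=S$ and
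$\int M\varphi m\dd\xi=0$. By \eqref{eq:apriori}, $|\varphi|\le C\jx^3$. Let
the indices $1,2$ refer to two points $(t,x)$ at distance $\eta$. Then
\begin{gather*}
 \LL_1(\varphi_2-\varphi_1)=S_2-S_1+(\LL_1-\LL_2)\varphi_2=O(\eta\jx^4),\\
 \int M_1(\varphi_2-\varphi_1)m\dd\xi=\int(M_1-M_2)\varphi_2m\dd\xi=O(\eta).
\end{gather*}
A second application of \eqref{eq:apriori} gives
$|\varphi_2-\varphi_1|\le C\eta\jx^3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Write $Q^+(g,h)=\int g(p)Q^+(\delta_p,h)\dd p$. We claim that, for $k>0$,
\begin{equation}\label{eq:young}
 \bigl||\xi-p|^{k-1/2}Q^+(\delta_p,h)\bigr|_0
 \le\frac2k\,\bigl||\xi-p|^{k+1/2}h\bigr|_0 .
\end{equation}
This is an inequality of the type in \cite{ACG}. By translation we take $p=0$.
Then
\[
 \int Q^+(\delta_0,h)\phi\dd\xi=\iint|z|h(z)\phi(y)\dd\sigma\dd z,\qquad
 y:=\tfrac12(z+|z|\sigma).
\]
The ratio $s:=|y|/|z|$ has law $2s\dd s$. Conditionally on $s$, rotation
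invariance shows that $\dd\sigma\dd z$ is pushed forward to $s^{-3}\dd y$. By
the Cauchy--Schwarz inequality for fixed $s$, the integral is at most
\[
 \bigl||z|^{k+1/2}h\bigr|_0\,\bigl||y|^{1/2-k}\phi\bigr|_0
 \int_0^1s^{k-2}\,2s\dd s,
\]
which proves \eqref{eq:young}.

The bound \eqref{eq:bil} follows from \eqref{eq:young} with $k=1/2$, from
$\jx^{9/2}\le C(\langle\xi'\rangle^{9/2}+\langle\xi_*'\rangle^{9/2})$, and
from $|\nu[h]|\le C\jx n(h)$.

Let $\Gamma_R(p)$ be the best constant in
$|\one_{|\xi|>R}\,\nu^{-1/2}Q^+(\delta_p,h)|_5\le\Gamma_R(p)|\nu^{1/2}h|_5$.
The argument just given shows that $\Gamma_R(p)\le C\langle p\rangle^{11/2}$.
Since $s\le1$, only values of $h$ on $|\xi|\ge R-2|p|$ enter. On this set
$\jx/|\xi-p|\to1$ and $\nu/|\xi-p|\to\rho$ as $R\to\infty$. Thus
\eqref{eq:young} with $k=5$ gives $\Gamma_R(p)\le2/(5\rho)+o(1)$, uniformly in
$(t,x)$ and for bounded $p$. It follows that
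\[
 2\int M(p)\Gamma_R(p)\dd p\le\tfrac45+o(1).
\]
The term $\one_{|\xi|>R}M\nu[h]$ contributes a further $o(1)$. This proves
\eqref{eq:tailK}.
\end{proof}

\end{document}
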